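# Opacity as an Oracle: How Fast Can an Algorithm Learn from Informed Consumers?

Claude

*Autonomous unpublished manuscript*

This paper asks what a firm gains by hiding the inputs of its learning algorithm when it may use any algorithm. The firm observes its profits and consumers' actions. Short-lived consumers know the distribution of profits but have no stake in it. They see a full-support signal of the firm's action and have no dominant action. First, every transparent algorithm has worst-case regret of order at least $\sqrt T$ over $T$ periods. An opaque algorithm attains bounded regret if it knows demand and the distribution of states. If it knows neither, it attains regret $\log T$ up to an arbitrarily slowly growing factor, and the logarithm cannot in general be removed. Second, consider one state, known demand, public actions, and finitely many profit levels with probabilities bounded away from zero. A rule for reporting profits then permits bounded minimax regret if and only if no nontrivial fact about profit can always be read off the report. Third, consider one state, known demand, and logit consumers with known precision $\lambda$. Disclosing inputs with a short lag forces regret of order at least $\sqrt T$, whereas a long lag permits $\log^2T$. For small $\lambda$, the change occurs at lags of order $\lambda^{-2}$.

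# 1. Introduction

A firm that delegates decisions to a learning algorithm must decide how much of the algorithm's data its customers see. Waizmann (2024) shows that this choice affects what is learned. He calls an algorithm *transparent* if consumers observe its inputs and *opaque* if they do not. A transparent $Q$-learning algorithm can settle at a static Nash equilibrium. An opaque one learns the Stackelberg action, provided its private states are rich and its actions are monitored precisely.

That ranking concerns one family of algorithms. It leaves open whether opacity has value in itself, or merely repairs a defect of $Q$-learning that a better transparent algorithm would avoid. We compare the two regimes over all algorithms and find that opacity changes the speed at which learning is possible. An opaque algorithm can beat the sampling bounds that govern ordinary bandit problems.

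Suppose the firm observes one random profit $r\in[0,1]$ and, in the next period, takes a certain action with probability $r$. A consumer who saw the profit responds to $r$, which the firm already knows. A consumer who did not see it responds to $\mathbb E[r]$, which is what the firm wants to learn. In forming her belief, she averages over all the data the firm might have received. Her action compares this exact average with her indifference point. By shifting its randomization, the firm can read off one binary digit of $\mathbb E[r]$ after another.

We use Waizmann's setting of a committed algorithm and short-lived consumers who know the primitives. The firm's profit distribution does not enter consumers' payoffs, and there are no messages or transfers. Our algorithms observe consumers' actions, profits are bounded, and consumers break ties in a fixed order. We call consumers' payoffs and signals *demand*. The upper bounds require that signals have full support and that consumers have no dominant action. They require neither rich states nor precise signals.

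There are three main results. First, every transparent algorithm loses at least $\sqrt T/24$ over $T$ periods for some profit distribution, even if it knows demand. An opaque algorithm that knows demand and the distribution of states loses a bounded amount, uniformly over profit distributions. One that knows only the sets of states and actions loses $\log T$, up to a demand-dependent constant and an arbitrarily slowly growing factor. In a two-action example, the logarithm is necessary.

Second, we classify rules that publish a possibly noisy report of each period's profit. Here there is one state, demand is known, past actions are public, and profit has finitely many levels with probabilities bounded away from zero. If the report always settles some nontrivial yes-or-no question about the profit, minimax regret is of order at least $\sqrt T$. Otherwise it is bounded. Publishing a randomly chosen 99 percent of profits thus preserves bounded regret. Publishing only whether each profit met a nontrivial target destroys it.

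Third, the gap does not depend on consumers detecting tiny payoff differences. With one state, known demand, and logit consumers of known precision, an opaque algorithm loses $O(\log^2T)$. It suffices to keep each input secret for a fixed number of periods. For small precision $\lambda$, a delay of order $\lambda^{-2}$ is necessary and sufficient.

The assumption that consumers know the profit distribution is essential. Opacity lets the firm extract their knowledge, and the firm inherits their mistakes (Remark 1). Under transparency, the same consumers reveal nothing beyond the firm's own data.

Section 2 sets up the model, and Section 3 states the results. Section 4 discusses earlier work. Section 5 concludes. All proofs are in the Appendix.

# 2. Model and algorithms

## 2.1. Model

**Environment** A firm meets a new consumer in each period $t=1,2,\ldots$ There are finite sets of states $S$, firm actions $A$, consumer actions $B$, and signals $\Phi$, with $n=|A|\ge2$.

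*Demand* is a pair $d=(v,p)$. The consumer's payoff is $v:A\times B\to[0,1]$, and $p(\cdot|a)\in\Delta(\Phi)$ is the distribution of her signal. We assume $v(a,b)\ne v(a,b')$ for $b\ne b'$ and write $\mathrm{BR}(a)$ for the best reply to $a$.

A *technology* is a pair $\theta=(q,F)$. Here $q\in\Delta(S)$ is the distribution of states, and $F_{s,a,b}$ is a distribution of profit on $[0,1]$ with mean $u(s,a,b)$.

**Timing** In period $t$, the firm sees an independent draw $s_t\sim q$ and chooses $a_t$. The consumer privately sees $\phi_t\sim p(\cdot|a_t)$ and chooses $b_t$. The firm then sees $b_t$ and a profit $r_t\sim F_{s_t,a_t,b_t}$. We call $(s_t,a_t,b_t,r_t)$ the *inputs* of period $t$.

**Consumers** Consumers know $d$, $\theta$, the firm's algorithm, and the date. Let $\mathcal G_t$ be what consumer $t$ observes before her signal. Her *belief* is $x_t=\mathbb P[a_t=\cdot\mid\mathcal G_t]$. With belief $x$ and signal $\phi$, she chooses $b$ to maximize
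$$\sum_a x(a)p(\phi|a)v(a,b).$$
Ties are broken by a fixed order on $B$, so an indifferent consumer cannot use her action to announce $\theta$. Let $R_x(b|a)$ be the probability that a consumer with belief $x$ plays $b$ when the firm plays $a$. We call $R_x$ her *response matrix*.

**Definition 1** (Transparent and opaque algorithms)**.** *An algorithm is* transparent *if $\mathcal G_t$ consists of all past inputs and $s_t$. It is* opaque *if $\mathcal G_t$ is trivial.*

**Definition 2** (Responsive demand)**.** *Demand is* responsive *if $p(\phi|a)>0$ for all $\phi,a$ and $\mathrm{BR}$ is not constant.*

For responsive demand, fix $\kappa\in(0,1]$ such that
$$p(\phi|a)\ge\kappa,\qquad v(a,\mathrm{BR}(a))-v(a,b)\ge\kappa\quad\text{for all }a,\ \phi,\text{ and }b\ne\mathrm{BR}(a).\tag{1}$$

**Example 1.** A canteen prepares a cold menu ($a=0$) or a hot one ($a=1$). Without seeing the menu, a customer orders takeaway ($b=0$) or books a table ($b=1$). There is one state and one signal. Her payoffs are $v(0,0)=\tau$, $v(1,1)=1-\tau$, and zero otherwise, where $0<\tau<1$. Ties go to takeaway, so she books a table exactly when the probability of a hot menu exceeds $\tau$.

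Profit is zero if $a\ne b$. It is Bernoulli with mean $1/2$ at $(0,0)$, and Bernoulli with an unknown mean $\mu$ at $(1,1)$. The canteen needs to find out whether $\mu>1/2$. ■

## 2.2. Algorithms and regret

An *algorithm* is any measurable rule, possibly using private coin tosses, that chooses $a_t$ from past inputs and $s_t$. We say that it *knows* a primitive if it may depend on that primitive. It never knows $F$. Given the algorithm, beliefs and play are determined recursively.

A policy $\pi:S\to\Delta(A)$ induces the belief $x(\pi)=\sum_sq(s)\pi(\cdot|s)$ and the payoff
$$V(\pi)=\sum_{s,a,b}q(s)\pi(a|s)R_{x(\pi)}(b|a)u(s,a,b).$$
Call a belief *regular* if the best reply is unique after each signal of positive probability. The commitment value and the regret are
$$V^*=\sup\{V(\pi):x(\pi)\text{ is regular}\},\qquad \mathrm{Reg}_T=TV^*-\mathbb E\sum_{t=1}^Tr_t .$$
Thus $V^*$ is what an informed firm can secure by committing to a mixed, state-contingent policy without relying on ties. With one state, it is at least the pure Stackelberg payoff.

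# 3. Results

We begin with the benchmark of transparency. We then turn to opacity and to two kinds of partial disclosure.

## 3.1. Transparent algorithm

**Example 1** (continued)**.** A customer who sees all the canteen's data can compute the probability of a hot menu without using her knowledge of $\mu$. Her choice therefore adds nothing to those data. ■

**Theorem 1** (Transparent algorithm)**.** *Fix any demand and any algorithm, which may know $d$, $q$, and $T$. Suppose that at least one of the following holds:*

1. *the algorithm is transparent;*
2. *the signal perfectly reveals the firm's action;*
3. *$\mathrm{BR}$ is constant.*

*Then $\mathrm{Reg}_T\ge\sqrt T/24$ for some technology.*

*Proof in Appendix A.1.*

This is the usual bandit lower bound. In the technologies that prove it, profit depends only on the firm's action. Their commitment value is therefore the same whatever consumers observe, and the loss is purely a cost of learning.

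## 3.2. Opaque algorithm

**Example 1** (continued)**.** Let $\tau=1/2$. The canteen plays $a_1=1$ and observes $r_1\in\{0,1\}$. It then plays $a_2=r_1$. From period 3 on, it plays $a_t=b_2$.

Under opacity, the second customer assigns probability $\mu$ to a hot menu. She books a table exactly when $\mu>1/2$. Later customers can deduce her choice, so they anticipate the menu correctly. Play is optimal from period 3 on, with probability one, however close $\mu$ is to $1/2$. Under transparency, the same rule would stake the entire future on the single draw $r_1$. ■

In general, the firm faces two obstacles. Private signals make consumers' actions random, and their indifference points are unknown. The next result overcomes both. Call an integer $m$ *adequate* if
$$1/m\le\kappa^2/3\quad\text{and}\quad(1-\kappa)^m\le1/m.$$
All large $m$ are adequate.

**Proposition 1** (Measurement)**.** *Suppose demand is responsive, the algorithm is opaque, and $m$ is adequate. Let $X\in[0,1]$ be any function of the inputs up to a fixed date, and let $0<\varepsilon<1$. There is a procedure lasting at most $2(m+1)\lceil\log_2(2m/\varepsilon)\rceil$ further periods whose output is almost surely constant and within $\varepsilon$ of $\mathbb E[X]$. It needs to know only $m$, $\varepsilon$, and two actions with different best replies.*

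*Proof in Appendix A.2.*

The error falls exponentially in the number of periods, although $X$ is observed only once.

The proof uses Bagwell's (1995) observation that a consumer who is nearly sure of the firm's action ignores a noisy signal. This is the force that traps transparent $Q$-learning in Waizmann (2024). Here it removes noise. The firm puts a question to $m$ consumers and then acts on their answer. The next consumer can predict this action almost perfectly. She ignores her signal and repeats the correct answer, even on the rare paths where the firm misheard it.

The constancy of the output matters too. Opaque consumers respond to the firm's average behavior across all possible histories. If different histories led to different, individually near-optimal policies, the response to their average could be very costly.

**Theorem 2** (Opaque algorithm)**.** *Suppose algorithms are opaque.*

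1. *For each responsive $d$ and each $q$, there are an algorithm that knows $(d,q)$ and a constant $C$ such that $\mathrm{Reg}_T\le C$ for all $F$ and all $T$.*

2. *There are algorithms $\mathcal A_m$, depending only on $(S,A,B,m)$, with the following property. For each responsive $d$ and every $m\ge m_0(d)$, there is a constant $C$ such that $\mathrm{Reg}_T\le C\log T$ for all technologies and all $T\ge2$.*

3. *Let $f:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded. There is one algorithm, depending only on $(S,A,B,f)$, with the following property. For each responsive $d$, there is a constant $C$ such that $\mathrm{Reg}_T\le Cf(T)\log T$ for all technologies and all $T\ge2$.*

*Proof in Appendix A.3.*

The constants depend on demand and may be large. They do not depend on the profit distributions, and in particular not on any gap between the values of competing policies.

Together, Theorems 1 and 2 give a dichotomy for full-support signals: an opaque algorithm can beat the square-root rate if and only if consumers have no dominant action. They also show that, for an opaque firm, noisy monitoring permits faster learning than perfect monitoring. A consumer who sees the action has no need to forecast it.

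When demand is unknown, the logarithm cannot be avoided.

**Proposition 2.** *In Example 1, fix an opaque algorithm that knows neither $\tau$ nor $T$. For Lebesgue-almost every $\tau\in[1/3,2/3]$,*
$$\liminf_{T\to\infty}\ \frac{\sup_\mu\mathrm{Reg}_T}{\log_2T}\ \ge\ \frac1{64}.$$

*Proof in Appendix A.4.*

## 3.3. Partial disclosure

**Example 1** (continued)**.** Let $\tau=1/2$, and suppose past actions are public. Each profit is published with probability $0.99$ and withheld otherwise. The canteen serves the hot menu until a profit is withheld, and then uses that profit in place of $r_1$. It again learns with certainty whether $\mu>1/2$. ■

Suppose there is one state and profits lie in a finite set $U\subset[0,1]$ with $|U|\ge2$. A *disclosure rule* $D$ draws a report $y_t\sim D(\cdot|r_t)$ from a finite set. The firm sees the reports. Consumer $t$ sees $(a_k,b_k,y_k)$ for all $k<t$.

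**Definition 3** (Revealed event)**.** *The rule $D$* reveals *a set $U'\subset U$ if no report has positive probability both under a profit in $U'$ and under a profit outside it. The set is* nontrivial *if $\emptyset\ne U'\ne U$.*

Fix $0<\rho<1/|U|$, and let $\Theta_\rho$ contain the technologies with $F_{a,b}(r)\ge\rho$ for all $a,b$ and all $r\in U$. Define
$$\mathcal M_T=\inf\ \sup_{\theta\in\Theta_\rho}\mathrm{Reg}_T,$$
where the infimum is over algorithms that know $d$, $D$, $\rho$, and $T$.

**Theorem 3** (Partial disclosure)**.** *In this setting, suppose demand is responsive.*

1. *If $D$ reveals no nontrivial set, then $\sup_T\mathcal M_T<\infty$.*
2. *Otherwise, there is $c>0$ such that $\mathcal M_T\ge c\sqrt T$ for all $T$.*

*Proof in Appendix A.5.*

Consumers' forecasts depend on the distribution of the hidden profit given the report. If a set is revealed, its probability can change without affecting those conditional distributions. The firm must then estimate that probability by sampling. If no nontrivial set is revealed, the conditional distributions overlap enough to determine the whole distribution. The proof turns this overlap into a question that a single consumer can answer.

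## 3.4. Noisy consumers and delayed disclosure

**Example 1** (continued)**.** Let $\tau=1/2$, and suppose customers make logit errors. When the canteen plays $a=r_1$, a customer's choice is a coin whose bias is roughly proportional to $\mu-1/2$. Collecting such coins is no faster than collecting profits.

Suppose, however, that the canteen collects a batch and then plays the majority choice. If the batch is hidden, the next customers respond to the *probability* that the majority was hot. For a large enough batch, this at least doubles a small bias. Repeating the step amplifies the bias exponentially. ■

Suppose there is one state. A *logit consumer* with precision $\lambda>0$ chooses $b$ with probability proportional to
$$\exp\Big(\lambda\sum_ax(a|\phi)v(a,b)\Big),$$
where $x(\cdot|\phi)$ is her posterior. Redefine $R_x$ accordingly and let $V^*=\max_xV(x)$.

Under *disclosure with lag* $L\in\{0,1,\ldots,\infty\}$, consumer $t$ sees all inputs through period $t-L-1$. Lag $0$ is transparency, and lag $\infty$ is opacity.

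**Theorem 4** (Delayed disclosure)**.** *Suppose there is one state, demand is responsive, and consumers are logit. Algorithms may know $d$, $\lambda$, and $T$.*

1. *If $L\le\kappa^2/(2\lambda^2)$, every algorithm has $\mathrm{Reg}_T\ge\sqrt T/32$ for some technology.*

2. *There are finite $\bar L(d,\lambda)$ and $C(d,\lambda)$ such that, for each $T\ge2$, some algorithm has $\mathrm{Reg}_T\le C(d,\lambda)\log^2T$ for all technologies and all $L\ge\bar L(d,\lambda)$. For $\lambda\le1$, one can take $\bar L(d,\lambda)\le C'(d)/\lambda^2$.*

*Proof in Appendix A.6.*

A consumer passes on at most a fraction of order $\lambda^2$ of the information in the hidden window. Each observation stays in that window for $L$ periods. When $L\lambda^2$ is small, the echoes of an observation die out. When it is large, the firm can make them grow. We determine the order of the required lag, but not a sharp constant.

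# 4. Related literature

The model and the distinction between transparent and opaque algorithms are due to Waizmann (2024). His results describe the limits of $Q$-learning, which does not use consumers' actions as an input. Ours concern the best attainable rates, and we make no claim that $Q$-learning attains them. Bell et al. (2021) study value-based learning in environments that respond to the learner's policy. Boleslavsky, Jungbauer, and Shadmehr (2026) study whether consumers should know the algorithm itself. Here the algorithm is always public, and only its data are hidden.

The closest economic idea comes from the literature on learning from prices. Bond and Goldstein (2015) and Goldstein and Yang (2019) show that disclosure can reduce what a decision maker learns from informed traders. We study this effect in a repeated setting where the informed agents have no direct stake in the unknown parameter, and show that it changes the order of regret. In Kremer, Mansour, and Perry (2014), withholding data helps for a different reason: it persuades uninformed agents to explore.

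A second literature studies learning in Stackelberg games. Locating a follower's best-reply regions by bisection, as we do in Appendix A.3, goes back to Letchford, Conitzer, and Munagala (2009). Bai et al. (2021) consider noisy payoff observations. The closest rate result is that of Zhao et al. (2023). In one of their examples, observing an omniscient follower reduces regret from $\sqrt T$ to $\log^2T$. Their follower shares the leader's reward, so her best reply depends directly on the unknown parameter. Ours does not, and Theorem 1 shows that observing her is not enough. Ananthakrishnan et al. (2024) establish limits on what can be gained by learning from an informed opponent who is long-lived and strategic.

Several ingredients have antecedents. Peer prediction elicits information by rewarding forecasts of unseen reports (Miller, Resnick, and Zeckhauser 2005). Azar and Micali (2012) use scoring rules to obtain exact expectations from a powerful prover at the cost of a single sample. Our firm has no scoring rule and must work with given, possibly unknown, preferences.

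Repeated majority voting is von Neumann's (1956) device for restoring a signal, and the lower bound in Theorem 4 parallels the information-contraction argument of Evans and Schulman (1999). Rounding to shifted grids is borrowed from reproducible learning (Impagliazzo et al. 2022), with calendar time replacing shared randomness. The condition in Theorem 3 says that profit and report have no common information in the sense of Gács and Körner (1973). Its proof uses rooted trees in the manner of the Markov chain tree formula (Freidlin and Wentzell 1984).

# 5. Conclusion

Consumers who cannot see an algorithm's data must forecast them. When those consumers know the distribution of the data and their choices respond to their forecasts, the firm can recover that knowledge far faster than it could by sampling. No transparent algorithm can match this in the worst case.

In the one-state models studied here, extensive disclosure need not remove the advantage. It survives if reports leave every nontrivial fact about profit occasionally in doubt, or if all data are published after a long enough fixed delay. The optimal rates when consumers have dispersed and imperfect knowledge of the technology remain open.

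# A. Proofs

Let $\mathcal F_t$ describe everything that has happened through period $t$, including the algorithm's coin tosses. We use the chain rule and data-processing inequality for the divergence $\mathrm{KL}$, Pinsker's inequality $\|P-P'\|_1^2\le2\,\mathrm{KL}(P\|P')$, and
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\gamma)\,\|\,\mathrm{Ber}(\tfrac12-\gamma)\big)\le16\gamma^2\qquad(0\le\gamma\le\tfrac14).\tag{2}$$
We also use Hoeffding's inequality: a sum of $N$ independent variables in $[-1,1]$, each with mean at least $y>0$, is nonpositive with probability at most $e^{-Ny^2/2}$.

The conditional law of $a_t$ given past inputs and $s_t$ does not depend on $\theta$. Indeed, the factors that nature and consumers contribute to the likelihood of a history depend only on the inputs. They therefore cancel from the posterior over the algorithm's coins.

From now on, $\alpha_0$ and $\alpha_1$ denote two distinct actions of the firm. For responsive demand, we choose them so that $\beta_0=\mathrm{BR}(\alpha_0)$ differs from $\beta_1=\mathrm{BR}(\alpha_1)$. Let $x^z$ put weight $z$ on $\alpha_1$ and $1-z$ on $\alpha_0$.

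## A.1. Proof of Theorem 1

*Proof.* Let $\theta^+$ and $\theta^-$ have the same $q$. Under $\theta^\pm$, let profit be $\mathrm{Ber}(1/2\pm\gamma)$ after $\alpha_1$ and $\mathrm{Ber}(1/2)$ after every other action, where $\gamma=1/(6\sqrt T)$.

The law of $b_t$ given past inputs, $s_t$, and $a_t$ is the same under both technologies. Under transparency, this holds because $x_t$ is the same function of the inputs. In the other two cases, $b_t=\mathrm{BR}(a_t)$ almost surely.

Hence only profits contribute to the divergence between the laws of the inputs. By (2), it is at most $16\gamma^2T<1/2$. Lemma 3 in Appendix A.7 gives regret at least $\gamma T/4=\sqrt T/24$. □

## A.2. Proof of Proposition 1

If $x(a)\ge1-1/m$, the consumer plays $\mathrm{BR}(a)$ after every signal. Indeed, by (1), its advantage over any other action is at least
$$x(a)\kappa^2-(1-x(a))\ge\tfrac23\kappa^2-\tfrac13\kappa^2>0.$$

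Let $I$ be the set of $z$ for which a consumer with belief $x^z$ plays $\beta_0$ after every signal. It is defined by weak and strict linear inequalities, so it is an interval. It contains $[0,1/m]$ and is disjoint from $[1-1/m,1]$. Put $\tau=\sup I\in[1/m,1-1/m]$.

Let $Z\in[0,1]$ be a random variable that the firm has already observed. A *poll on $Z$* starts at a fixed date and has two parts.

* For $m$ periods, play $\alpha_1$ with probability $Z$ and $\alpha_0$ otherwise.
* In the next period, play $\alpha_0$ if all $m$ consumers chose $\beta_0$, and $\alpha_1$ otherwise. Return $0$ if this last consumer chooses $\beta_0$, and $1$ otherwise.

**Lemma 1.** *Under opacity, a poll on $Z$ returns $\mathbb 1\{\mathbb E[Z]\notin I\}$ almost surely. In particular, output $1$ implies $\mathbb E[Z]\ge\tau$, and output $0$ implies $\mathbb E[Z]\le\tau$.*

*Proof.* The first $m$ consumers have belief $x^{\mathbb E[Z]}$. If $\mathbb E[Z]\in I$, they all choose $\beta_0$. The last consumer is then certain of $\alpha_0$ and also chooses $\beta_0$.

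Otherwise, some signal induces an action other than $\beta_0$. In each period, that signal has conditional probability at least $\kappa$. The last consumer therefore assigns probability at least $1-(1-\kappa)^m\ge1-1/m$ to $\alpha_1$. She chooses $\beta_1$ after every signal. □

*Proof of Proposition 1.* First bisect $[1/m,1-1/m]$ using polls on constants. After at most $\lceil\log_2(2m/\varepsilon)\rceil$ polls, this yields $\hat\tau\in[1/m,1-1/m]$ with $|\hat\tau-\tau|\le\varepsilon/(2m)$.

For $c\in[0,1]$, the variable $Z=\hat\tau+(X-c)/m$ lies in $[0,1]$. If a poll on $Z$ returns $1$, then $\mathbb E[X]\ge c-\varepsilon/2$. If it returns $0$, then $\mathbb E[X]\le c+\varepsilon/2$. By Lemma 1 and induction, $\hat\tau$ and the successive midpoints $c$ of a bisection are almost surely constant, so these implications apply at every step.

After $\lceil\log_2(1/\varepsilon)\rceil$ steps, $\mathbb E[X]$ is within $\varepsilon/2$ of an interval of length at most $\varepsilon$. Return its midpoint. □

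## A.3. Proof of Theorem 2

We first describe the consumer's best-reply regions. Each pure strategy $\Phi\to B$ induces a response matrix. Let $\mathcal R$ be the finite set of these matrices, and define
$$\ell_R(x)=\sum_{a,b}x(a)R(b|a)v(a,b),\qquad P_R=\{x\in\Delta(A):\ell_R(x)\ge\ell_{R'}(x)\ \ \forall R'\in\mathcal R\}.$$
Then $x\in P_{R_x}$ for all $x$. Interiors are taken in the affine hull of $\Delta(A)$, so interior points have full support. Call $R$ *essential* if $P_R$ has nonempty interior. Call distinct essential matrices $R,R'$ *adjacent* if $P_R\cap P_{R'}$ has dimension $n-2$. Lemma 4 in Appendix A.7 records the facts we need about these regions.

Put
$$w_R(s,a)=q(s)\sum_bR(b|a)u(s,a,b),\qquad V_R(\pi)=\sum_{s,a}\pi(a|s)w_R(s,a).$$
By Lemma 4(a),
$$V^*\le\max\{V_R(\pi):R\text{ essential},\ x(\pi)\in P_R\}.\tag{3}$$
We identify a mixed action with the policy that plays it in every state.

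### A.3.1. Part 1

*Proof.* The maximum in (3) is attained at one of finitely many *candidates* $(R,\pi)$, where $\pi$ is a vertex of the polytope $\{\pi:x(\pi)\in P_R\}$. The firm knows the candidates.

For each essential $R$, fix $c_R\in\operatorname{int}P_R$ and play it for one period. By Lemma 4(b), the response matrix is $R$. From that period's inputs, form
$$X_{R,\pi}=r_t\,\pi(a_t|s_t)/c_R(a_t).$$
This variable has mean $V_R(\pi)$. It lies in $[0,1/g]$, where $g=\min_{R,a}c_R(a)$.

The firm knows $\tau$ and an adequate $m$. To compare candidates with variables $X$ and $X'$, it polls $\tau+g(X-X')/m$. By Lemma 1, the output is constant and identifies a weakly better candidate. Finitely many polls therefore select a nonrandom best candidate $(R,\pi)$.

In each later period $t$, play $(1-t^{-2})\pi+t^{-2}c_R$. The induced belief lies in $\operatorname{int}P_R$, so expected profit is at least $V^*-t^{-2}$. Regret is at most the length of the initial phase plus $\sum_tt^{-2}$. □

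### A.3.2. Parts 2 and 3

*Proof.* Enumerate the rational points of $\Delta(A)$ with full support. Let $G_m$ contain the first $m$ of them, and let $g_m>0$ be their smallest coordinate. We construct a learning phase with parameters $m\ge3$ and $\varepsilon\le1/2$. We analyze it for $m\ge m_0(d)$ and $\varepsilon\le\varepsilon_0(d)$, where neither threshold depends on the technology.

**Step 1: inspecting a belief.** Play each action once. This reveals $\mathrm{BR}$ and hence a pair $\alpha_0,\alpha_1$. Take $m$ adequate.

To *inspect* a point $y$ in the convex hull of $G_m$, play $y$ for one period $t$. Then use Proposition 1 to measure each probability
$$\mathbb P[a_t=a,\ b_t=b]=y(a)R_y(b|a)$$
within $g_m/m$. This estimates each entry of $R_y$ within $1/m$.

For large $m$, distinct matrices in $\mathcal R$ differ by more than $4/m$ in some entry. Two inspected points then have the same matrix exactly when their estimates differ by at most $2/m$ in every entry. So the algorithm can sort inspected points by matrix without error. The duration of an inspection does not depend on $\varepsilon$.

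**Step 2: finding the regions.** Inspect all of $G_m$. Retain each matrix that occurs at $n$ linearly independent points of $G_m$. A retained matrix is essential, by convexity of $P_R$. For large $m$, every essential matrix is retained, by Lemma 4(b).

Let $c_R\in\operatorname{int}P_R$ be the average of $n$ such points, selected greedily in the order of enumeration. For large $m$, it does not depend on $m$.

For each ordered pair $y,y'\in G_m$ with $R_y\ne R_{y'}$, bisect the segment between them by inspecting midpoints. Always keep one endpoint with matrix $R_y$ and one with another matrix. Stop when the endpoints are within $\varepsilon$ in $\ell_1$ distance.

**Step 3: measuring the technology.** Play each $c_R$ once. In that period, $\mathbb 1\{s_t=s\}$ has mean $q(s)$, and $\mathbb 1\{s_t=s,a_t=a\}r_t$ has mean $c_R(a)w_R(s,a)$. Measuring these means within $g_m\varepsilon$ yields estimates $\hat q(s)$ and $\hat w_R(s,a)$ with error at most $\varepsilon$.

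Put $\hat x(\pi)=\sum_s\hat q(s)\pi(\cdot|s)$. Then $\|\hat x(\pi)-x(\pi)\|_1\le|S|\varepsilon$.

**Step 4: choosing a policy.** For distinct retained $R,R'$, let $H_{RR'}$ be the set of linear functionals $h$ on $\mathbb R^A$ such that:

* $\|h\|_\infty=1$;
* $h\ge0$ at every inspected point with matrix $R$;
* $h\le0$ at every inspected point with matrix $R'$.

This set is compact and contains $h_{RR'}=(\ell_R-\ell_{R'})/\|\ell_R-\ell_{R'}\|_\infty$.

Call $(R,\pi)$ *admissible* if $R$ is retained and, for each other retained $R'$, some $h\in H_{RR'}$ satisfies $h(\hat x(\pi))\ge-|S|\varepsilon$. Select an admissible pair that maximizes $\sum_{s,a}\pi(a|s)\hat w_R(s,a)$, by a deterministic rule. Return
$$\pi^\circ=(1-\sqrt\varepsilon)\pi+\sqrt\varepsilon\,c_R.$$

Every choice in these steps is based on $\mathrm{BR}$ and on outputs of Proposition 1. By induction, all dates, all inspected points, and $\pi^\circ$ are almost surely constant. This justifies the beliefs attributed to consumers above. The phase takes at most $K(m)\log_2(1/\varepsilon)$ periods, for a nondecreasing integer-valued function $K$ that depends only on $S,A,B$.

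**Step 5: accuracy of the boundaries.** We claim that there is $C_1=C_1(d)$ such that, for adjacent $R,R'$,
$$\|h-h_{RR'}\|_\infty\le C_1\varepsilon\quad\text{for all }h\in H_{RR'}.\tag{4}$$

The polytopes $P_R$ and $P_{R'}$ lie on opposite sides of their common facet. Near a point in its relative interior, they coincide with the two half-spaces. We can therefore choose rational $y_i\in\operatorname{int}P_R$ and $y_i'\in\operatorname{int}P_{R'}$, for $i=1,\ldots,n-1$, such that the segments $[y_i,y_i']$ cross the facet at linearly independent points $\bar y_i$. These choices depend only on $d$, and the endpoints belong to $G_m$ for large $m$.

On the $i$th segment, the matrix is $R$ before $\bar y_i$ and $R'$ after it. The bisections of $(y_i,y_i')$ and $(y_i',y_i)$ thus produce inspected points of both kinds within $\varepsilon$ of $\bar y_i$. Hence $|h(\bar y_i)|\le\varepsilon$ for $h\in H_{RR'}$.

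Write $h=\nu h_{RR'}+e$, where $\nu=h(y_1)/h_{RR'}(y_1)\ge0$. Then $e(y_1)=0$ and $|e(\bar y_i)|\le\varepsilon$. Since $\bar y_1,\ldots,\bar y_{n-1},y_1$ form a basis, $\|e\|_\infty\le C_1\varepsilon/2$ for a suitable $C_1(d)$. Both $h$ and $h_{RR'}$ have norm one, so $|\nu-1|\le\|e\|_\infty$. This proves (4).

**Step 6: accuracy of the policy.** Every pair that is feasible in (3) is admissible. The selected pair therefore satisfies $V_R(\pi)\ge V^*-2|S|\varepsilon$. By admissibility and (4),
$$h_{RR'}(x(\pi))\ge-(2|S|+C_1)\varepsilon$$
for every $R'$ adjacent to $R$.

Each $h_{RR'}(c_R)$ is a positive number that depends only on $d$. For small $\varepsilon$, it follows that $h_{RR'}(x(\pi^\circ))>0$ for all adjacent $R'$. Since $x(\pi^\circ)$ has full support, Lemma 4(c) places it in $\operatorname{int}P_R$. By Lemma 4(b), after reducing $\varepsilon_0(d)$ if necessary,
$$V(\pi^\circ)=V_R(\pi^\circ)\ge V^*-2\sqrt\varepsilon.\tag{5}$$

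**Step 7: epochs.** Let $T_k=2^{2^k}$, and let $(m_k)$ be nondecreasing. Epoch $k\ge1$ runs the learning phase with parameters $m_k$ and $\varepsilon=T_k^{-2}$, and then plays $\pi^\circ$ for $T_k$ periods. It ignores all earlier data. If an instruction is undefined because $m_k$ is too small, use a fixed default. Pad or truncate the learning phase to exactly $K(m_k)2^{k+1}$ periods, so that epochs start at fixed dates.

Suppose $m_k\ge m_0(d)$ eventually. Then (5) applies in all epochs after some $k_0$ that does not depend on the technology. In each such epoch, the periods spent playing $\pi^\circ$ cost at most $2$ in total.

If period $T$ lies in epoch $k\ge2$, then $T\ge T_{k-1}$, so $2^k\le2\log_2T$. Moreover,
$$\mathrm{Reg}_T\le C_0+K(m_k)2^{k+2}+2k,$$
where $C_0$ is the total length of the first $k_0$ epochs. For part 2, take $m_k=m$. For part 3, let $m_k\to\infty$ so slowly that $K(m_k)\le K(3)f(T_{k-1})$. □

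**Remark 1** (Mistaken consumers)**.** Suppose consumers know $d$ and $q$ but commonly believe in profit distributions $F'$ whose means are within $\delta$ of the true ones. Their beliefs are then those computed under $F'$. The last consumer in each poll ignores her signal, so the poll returns the same output as under $F'$. The algorithms above therefore select the same policies and meet the same responses as under $F'$. The value of each policy, and hence $V^*$, changes by at most $\delta$. Each bound in Theorem 2 thus holds with an additional term $2\delta T$. ■

## A.4. Proof of Proposition 2

*Proof.* Fix a large $T$. Let $\gamma=T^{-3/4}$, and let $\theta^\pm$ have $\mu=1/2\pm\gamma$. Write $z_t^\pm=\mathbb P^\pm[a_t=1]$. Consumers' actions $b_t^\pm=\mathbb 1\{z_t^\pm>\tau\}$ are deterministic, and $z_t^\pm$ depends on $\tau$ only through the earlier ones.

Suppose the two sequences of consumer actions agree before period $t\le T$. Then (2) and Pinsker's inequality give
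$$|z_t^+-z_t^-|\le\sqrt{8\gamma^2T}\le\delta:=3T^{-1/4}.\tag{6}$$
Take $T$ so large that $\delta<1/12$.

Call period $t$ a *probe* if $z_t^+\in[1/4,3/4]$. Under either technology, every period has nonnegative regret. Under $\theta^+$, a probe has regret at least $1/8$.

Outside probes, the consumer's reply does not depend on $\tau\in[1/3,2/3]$. So the date and value of each probe are determined by the replies to earlier probes. Let $J=\lfloor(\log_2T)/8\rfloor$. As $\tau$ varies, the first $J$ probes take fewer than $2^J$ values in total. The set $E_T$ of thresholds within $\delta$ of one of these values has measure at most $6T^{-1/8}$.

Fix $\tau\notin E_T$. If there are more than $J$ probes by period $T$, regret under $\theta^+$ is at least $J/8$.

Otherwise, $|z_t^+-\tau|>\delta$ for all $t\le T$. By (6) and induction, consumers act identically under the two technologies. A period with $b_t=0$ costs at least $\gamma$ under $\theta^+$. A period with $b_t=1$ costs at least $\gamma$ under $\theta^-$. One of the regrets is thus at least $T^{1/4}/2\ge J/8$.

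By the Borel–Cantelli lemma, almost every $\tau$ belongs to only finitely many of the sets $E_{2^k}$. Since regret in this example is nondecreasing in $T$, the claim follows. □

## A.5. Proof of Theorem 3

Join two profit levels by an edge if some report has positive probability under both. The rule $D$ reveals no nontrivial set exactly when this graph is connected.

### A.5.1. Part 1

*Proof.* Fix a spanning tree. For each of its edges $e$, choose a report $y_e$ that has positive probability at both endpoints. Use the candidates $(R,x)$ and the points $c_R$ of Appendix A.3.1. Let $\mathcal I$ be the set of pairs $i=(a,b)$ such that $R(b|a)>0$ for some essential $R$.

**Step 1: collecting hidden profits.** For each $i=(a,b)\in\mathcal I$ and each tree edge $e$ in turn, play a point $c_R$ with $R(b|a)>0$ until a period has actions $i$ and report $y_e$. Let $r_{i,e}$ be that period's profit, and let $\mathbf r=(r_{i,e})$. The expected duration is bounded uniformly over $\Theta_\rho$. All decisions in this step depend only on the public history.

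Afterward, the firm's mixed actions depend only on the public history and $\mathbf r$. Bayes' rule then gives
$$\mathbb P[\mathbf r\mid\mathcal G_t]\ \propto\ \Lambda_t(\mathbf r)\prod_{i,e}F_i(r_{i,e}).\tag{7}$$
Here $\Lambda_t(\mathbf r)$ is the product of the terms $D(y_e|r_{i,e})$ and of the probabilities with which a firm holding $\mathbf r$ would have taken the actions observed since Step 1. Consumers' actions and later reports contribute factors that do not depend on $\mathbf r$. The firm can compute $\Lambda_t$ without knowing $F$.

**Step 2: undoing the conditioning.** For $\zeta=(\zeta_i)\in U^{\mathcal I}$, let $r_{i,e}^\zeta$ be the endpoint of $e$ that is closer to $\zeta_i$ in the tree. The map $\zeta\mapsto\mathbf r^\zeta$ is injective, because an orientation of the tree toward a root determines the root.

Moving $\zeta_i$ to a neighbor changes the selected endpoint only on the edge between them. Since the tree is connected,
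$$\prod_eF_i(r_{i,e}^\zeta)=k_iF_i(\zeta_i)\tag{8}$$
for some $k_i>0$ that does not depend on $\zeta_i$.

Given a function $g$ on $U^{\mathcal I}$, define
$$X_t=\begin{cases}g(\zeta)/\Lambda_t(\mathbf r^\zeta)&\text{if }\mathbf r=\mathbf r^\zeta\text{ for some }\zeta,\\0&\text{otherwise.}\end{cases}$$
By (7) and (8), $\mathbb E[X_t\mid\mathcal G_t]$ is a positive multiple of
$$\bar g=\sum_\zeta g(\zeta)\prod_iF_i(\zeta_i).$$

To *ask about $g$*, play $x^z$ with $z=\tau+\eta_tX_t$, where $\tau$ is the threshold from Appendix A.2. Choose $\eta_t>0$ from the public history, small enough that $z\in(0,1)$ for every value of $\mathbf r$. This keeps each $\Lambda_t(\mathbf r^\zeta)$ positive.

If $\bar g<0$, the consumer's belief has weight below $\tau$ on $\alpha_1$, and she surely chooses $\beta_0$. If $\bar g>0$, the weight exceeds $\tau$, and she chooses another action with conditional probability at least $\kappa$.

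**Step 3: selecting a candidate.** For a candidate $(R,x)$, put
$$g(\zeta)=\sum_{(a,b)\in\mathcal I}x(a)R(b|a)\zeta_{a,b}.$$
Then $\bar g=V_R(x)$.

To compare candidates with functions $g$ and $g'$, ask alternately about $g-g'+1/T$ and $g'-g+1/T$. Stop when a consumer chooses an action other than $\beta_0$. Keep the candidate whose function had the plus sign in that question. Its value is at least its rival's minus $1/T$. At least one of the two questions has a positive mean, so the comparison takes at most $2/\kappa$ periods in expectation.

Let $J$ be the number of candidates. After $J-1$ comparisons, the surviving candidate $(R,x)$ has value at least $V^*-J/T$, by (3). Its identity is public. Play $(1-1/T)x+c_R/T$ from then on. This point lies in $\operatorname{int}P_R$, so each remaining period costs at most $(J+1)/T$. Regret is at most $J+1$ plus the expected duration of Steps 1 and 3, which is bounded independently of $T$ and $\theta$. □

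### A.5.2. Part 2

*Proof.* Let $U_1$ be a nontrivial revealed set, and let $U_0$ be its complement. Choose a distribution $\bar F$ on $U$, with all probabilities above $\rho$, whose conditional distributions $F^0$ on $U_0$ and $F^1$ on $U_1$ have different means. If the uniform distribution fails, one of the sets has at least two elements, and a small perturbation within it works. Label the sets so that the mean of $F^1$ exceeds that of $F^0$ by $\eta>0$.

Under $\theta^\pm$, let profit have distribution $\bar F\pm\delta(F^1-F^0)$ after $\alpha_1$, and $\bar F$ after every other action. Both technologies lie in $\Theta_\rho$ for small $\delta$.

The probability of a profit is the probability of its set $U_j$ times a factor common to both technologies. The report identifies that set. Consumers' response probabilities are functions of the public history as well. So all technology-dependent factors in the likelihood of a history are functions of its public part, and they cancel from consumers' posteriors. By induction on $t$, the same histories are possible under both technologies, and $x_t$ is the same function of the public history.

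Only profits therefore contribute to the divergence between the laws of inputs and reports. It is at most $C\delta^2T$ for a constant $C$. Take $\delta=c'/\sqrt T$ with $c'$ small, and apply Lemma 3 with $\gamma=\eta\delta$. □

## A.6. Proof of Theorem 4

### A.6.1. Part 1

*Proof.* Fix beliefs $x,x'$, a signal $\phi$, and an action $b$. Let $\bar v$ and $\bar v'$ be the posterior expected payoffs of $b$. Then
$$|\bar v-\bar v'|=\frac{\big|\sum_a(x(a)-x'(a))\,p(\phi|a)\,(v(a,b)-\bar v')\big|}{\sum_ax(a)p(\phi|a)}\le\frac{\|x-x'\|_1}{\kappa}.$$

If $P'\propto Pe^{\omega}$ and $|\omega|\le\epsilon$, Hoeffding's lemma gives
$$\mathrm{KL}(P\|P')=\log\mathbb E_P[e^\omega]-\mathbb E_P[\omega]\le\epsilon^2/2.$$
Apply this to the two logit distributions and average over signals, using convexity of $\mathrm{KL}$. For every $a$,
$$\mathrm{KL}\big(R_x(\cdot|a)\,\|\,R_{x'}(\cdot|a)\big)\le\frac{\lambda^2}{2\kappa^2}\|x-x'\|_1^2\le\frac{\lambda^2}{\kappa^2}\,\mathrm{KL}(x\|x').\tag{9}$$

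Take $\theta^\pm$ as in Appendix A.1, now with $\gamma=1/(8\sqrt T)$. Let $k_t$ be the contribution of period $t$ in the chain rule for the divergence between the laws of the inputs. Put $k_t=0$ for $t\le0$.

The belief $x_t^\pm$ is the law of $a_t$ given the inputs through period $t-L-1$. The chain rule and data processing give
$$\mathbb E^+\big[\mathrm{KL}(x_t^+\|x_t^-)\big]\le\sum_{j=t-L}^{t-1}k_j.$$
By (2) and (9),
$$k_t\le16\gamma^2+\frac{\lambda^2}{\kappa^2}\sum_{j=t-L}^{t-1}k_j.$$
Since $L\lambda^2/\kappa^2\le1/2$, induction yields $k_t\le32\gamma^2$. The total divergence is at most $1/2$, and Lemma 3 applies. □

### A.6.2. Part 2

We build a coin from one consumer's choice, a sign test from coins, and an algorithm from sign tests.

**Coins** Let $\psi(b)=v(\alpha_1,b)-v(\alpha_0,b)$, and define
$$g(h)=\frac18\sum_bR_{x^{1/2+h/4}}(b|\alpha_1)\,\psi(b),\qquad h\in[-1,1].$$

After any signal, the posterior probability of $\alpha_1$ has derivative at least $\kappa$ with respect to its prior probability. The derivative of the logit mean of $\psi$ with respect to that posterior is $\lambda\operatorname{Var}(\psi)$. Every action has logit probability at least $e^{-\lambda}/|B|$, and $\psi(\beta_1)-\psi(\beta_0)\ge2\kappa$. So $\operatorname{Var}(\psi)\ge4\kappa^2e^{-2\lambda}/|B|^2$, and
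$$g'\ge\sigma:=\frac{\lambda\kappa^3e^{-2\lambda}}{8|B|^2}.$$

Given an observed variable $Z\in[-1,1]$, the firm generates a *coin from $Z$* in one period $t$. It plays $x^z$ with $z=1/2+Z/4$. It then privately draws $\xi_t\in\{-1,1\}$ with mean
$$\frac{\mathbb 1\{a_t=\alpha_1\}\,\psi(b_t)}{8z}-g(0)\in[-1,1].$$
Write $h_t=\mathbb E[Z\mid\mathcal G_t]$. The consumer's belief is $x^{1/2+h_t/4}$, so
$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=g(h_t)-g(0).\tag{10}$$

Let $N$ be the smallest odd integer with $N\ge48/\sigma^2$, and put $\bar L=2N$. For $\lambda\le1$, this is at most $C'(d)/\lambda^2$. Assume from now on that $L\ge\bar L$.

Let $M(y)$ be the mean of the majority of $N$ independent signs with mean $y$. Then $M(0)=0$, and $M'(y)$ is a positive multiple of $(1-y^2)^{(N-1)/2}$. So $M$ is increasing and concave on $[0,1]$. Hoeffding's inequality gives $M(\sigma/4)\ge1-2e^{-3/2}>1/2$. Hence
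$$M(\sigma h)\ge\min\{2h,\,1/2\}\qquad(0\le h\le1).\tag{11}$$

**Sign tests** Fix $0<\delta<1/2$, and let $J=\lceil8\log(1/\delta)\rceil$. A *test of $Z$* has $2J$ stages of $N$ periods each. Put $Z_0=Z$. In stage $j$, generate $N$ coins from $Z_{j-1}$, and let $Z_j$ be their majority. Return $+1$ if $Z_{J+1}+\cdots+Z_{2J}>0$, and $-1$ otherwise.

**Lemma 2.** *The values $h_t=\mathbb E[Z\mid\mathcal G_t]$ of the first stage are determined before the test begins. If all of them are at least $\delta$, the test returns $+1$ with conditional probability at least $1-\delta$. If all are at most $-\delta$, it returns $-1$ with conditional probability at least $1-\delta$.*

*Proof.* Suppose stage $j$ begins in period $t_0$. Since $L\ge2N$, every consumer in stages $j$ and $j+1$ has $\mathcal G_t\subset\mathcal F_{t_0-1}$. For $j=1$, this gives the first claim.

By (10), conditional on $\mathcal F_{t_0-1}$, the coins of stage $j$ are independent with means $g(h_t)-g(0)$. Thus $H_j=\mathbb E[Z_j\mid\mathcal F_{t_0-1}]$ is a fixed function of the values $h_t$ in that stage. Later consumers know those values, because $\mathcal G_t$ increases with $t$. By iterated expectations, every consumer in stage $j+1$ has $h_t=H_j$.

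All $H_j$ are therefore functions of the first-stage values. Conditional on the history before the test, $Z_1,\ldots,Z_{2J}$ are independent with means $H_1,\ldots,H_{2J}$.

Suppose the first-stage values are at least $\delta$. The mean of a majority increases in the mean of each coin. So $g'\ge\sigma$ and (11) give $H_j\ge\min\{2^j\delta,1/2\}$, which equals $1/2$ for $j>J$. By Hoeffding's inequality, the test errs with probability at most $e^{-J/8}\le\delta$. The negative case is symmetric. □

*Proof of part 2.* Let $k=\lceil\log_2(8T^2)\rceil$, $\varepsilon=2^{-k}$, and $\delta=\varepsilon^2/(13k)$.

**Step 1: three searches.** Fix $(a,b)$. In a *sampling period*, the firm plays $a$ and records $X=\mathbb 1\{b_t=b\}r_t$. Sampling dates are fixed, so the consumer is certain of $a$. The conditional mean of $X$ given the past is $\mu_{a,b}=\chi_{a,b}u(a,b)$, where $\chi_{a,b}\ge e^{-\lambda}/|B|$ is the known probability of reply $b$. Write $\mu=\mu_{a,b}$.

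For each offset $o\in\{0,\varepsilon/3,2\varepsilon/3\}$, run a $k$-step binary search among the points $o+i\varepsilon$, $1\le i<2^k$. At the current point $c$, use one sampling period and then immediately test $X-c$. Treat output $+1$ as meaning $\mu>c$. Return $\varepsilon$ times the number of points judged to lie below $\mu$. If all comparisons are correct, the error is at most $2\varepsilon$.

Call an offset *good* if all its points are at distance at least $\varepsilon/6$ from $\mu$. At least two of the three offsets are good.

**Step 2: a good search rarely fails.** The current point $c$ is random, and consumers may suspect that the search has gone wrong. We must show that such suspicions do not accumulate.

Fix a good offset. Call a test *faulty* if one of the hypotheses in Lemma 2 holds but the test returns the opposite sign. Let $\mathcal E$ be the event that one of the $k$ tests is faulty, so that $\mathbb P[\mathcal E]\le k\delta$. Define
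$$\Gamma_t=\big\{\mathbb P[\mathcal E\mid\mathcal G_{t'}]<\varepsilon/12\ \text{ for all }t'\le t\big\}\in\mathcal G_t.$$
Let $t_j$ be the last period of the first stage of test $j$. We claim that the first $j$ comparisons are correct on $\Gamma_{t_j}\setminus\mathcal E$.

Suppose the claim holds for $j-1$; for $j=1$ there is nothing to assume. Let $c_j^*$ be the nonrandom point used at step $j$ of an error-free search. Take $t$ in the first stage of test $j$. On $\Gamma_t\setminus\mathcal E$, we have $c=c_j^*$. Since $\Gamma_t\in\mathcal G_t$, on $\Gamma_t$ we have
$$\big|\mathbb E[c\mid\mathcal G_t]-c_j^*\big|\le\mathbb P[\mathcal E\mid\mathcal G_t]<\varepsilon/12.$$

The latest sampling period is still hidden, so $h_t=\mu-\mathbb E[c\mid\mathcal G_t]$. Thus $h_t$ has the sign of $\mu-c_j^*$, and $|h_t|\ge\varepsilon/12\ge\delta$. On $\Gamma_{t_j}$, the corresponding hypothesis of Lemma 2 holds. Outside $\mathcal E$, the comparison is then correct. This proves the claim.

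Doob's maximal inequality, applied to the martingale $\mathbb P[\mathcal E\mid\mathcal G_t]$, gives $\mathbb P[\Gamma_{t_k}^c]\le12k\delta/\varepsilon$. A good search therefore fails with probability at most $13k\delta/\varepsilon=\varepsilon$.

Let $\hat\mu_{a,b}$ be the median of the three results. With probability at least $1-3|A||B|\varepsilon$,
$$|\hat\mu_{a,b}-\mu_{a,b}|\le2\varepsilon\quad\text{for all }(a,b).\tag{12}$$
All the searches together take $3|A||B|k(1+2JN)=O(\log^2T)$ periods. If this exceeds $T$, the regret bound is immediate.

**Step 3: making play predictable.** In each remaining period $t\le T$, round every $\hat\mu_{a,b}$ down to the grid
$$\{i/T+t/T^2:i\in\mathbb Z\}.$$
Using a fixed selection rule, play a maximizer of
$$V(x)=\sum_{a,b}x(a)R_x(b|a)\,\mu_{a,b}/\chi_{a,b},$$
with the rounded values in place of the $\mu_{a,b}$.

The grids of different periods are at least $T^{-2}>4\varepsilon$ apart. Each $\mu_{a,b}$ is therefore within $2\varepsilon$ of the grid in at most one period. Discard these periods, of which there are at most $|A||B|$.

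In any other period, on the event (12), the rounded estimates equal the rounded true values. The firm then plays a nonrandom $x_t^*$ with $V(x_t^*)\ge V^*-O(1/T)$. Since (12) fails with probability $O(\varepsilon)$, the consumer's belief satisfies $\mathbb E\|x_t-x_t^*\|_1=O(\varepsilon)$. By (9) and Pinsker's inequality, $R_x$ is Lipschitz in $x$. Expected profit in that period is thus at least $V^*-O(1/T)$.

All constants depend only on $d$ and $\lambda$. Summing over periods gives $\mathrm{Reg}_T=O(\log^2T)$. □

## A.7. Auxiliary lemmas

The first lemma is the standard two-point argument for bandits; see Lattimore and Szepesvári (2020).

**Lemma 3.** *Suppose that under $\theta^\pm$, mean profit is $\bar u\pm\gamma$ after $\alpha_1$ and $\bar u$ after every other action, regardless of $s$ and $b$. If the divergence between the laws of the inputs through period $T$ is at most $1/2$, then $\mathrm{Reg}_T\ge\gamma T/4$ under one of the technologies.*

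*Proof.* Under each technology, $V^*$ is the highest mean profit of an action. Let $N_1$ count the plays of $\alpha_1$. The two regrets are $\gamma(T-\mathbb E^+[N_1])$ and $\gamma\,\mathbb E^-[N_1]$. By Pinsker's inequality, the laws are within $1/2$ in total variation. Hence $\mathbb E^+[N_1]-\mathbb E^-[N_1]\le T/2$, and the regrets sum to at least $\gamma T/2$. □

**Lemma 4.** *Suppose signals have full support.*

*(a) If $x$ is regular, then $R_x$ is essential.*

*(b) If $R$ is essential and $x\in\operatorname{int}P_R$, then $x$ is regular and $R_x=R$. In particular, distinct essential matrices have distinct functionals $\ell_R$.*

*(c) If $R$ is essential, then $P_R=\{x\in\Delta(A):\ell_R(x)\ge\ell_{R'}(x)\text{ for all }R'\text{ adjacent to }R\}$.*

*Proof.* A tie between $b$ and $b'$ after $\phi$ requires $\sum_ax(a)p(\phi|a)(v(a,b)-v(a,b'))=0$. All coefficients are nonzero, so regular beliefs are dense in $\Delta(A)$.

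(a) A unique best reply remains optimal at all nearby beliefs.

(b) The interior of $P_R$ contains a regular belief. So exactly one pure strategy has payoff functional $\ell_R$, and its matrix is $R$. Suppose a strategy with matrix $R'$ is optimal at $x\in\operatorname{int}P_R$. Then $\ell_R-\ell_{R'}$ is nonnegative near $x$ and zero at $x$. Being linear, it vanishes identically, so the two strategies coincide.

(c) By (a), density, and continuity, the maximum of the $\ell_{R'}$ is everywhere attained by an essential matrix. So $P_R$ is cut out of $\Delta(A)$ by the inequalities for essential $R'$. A full-dimensional polytope is determined by its facet inequalities. Each facet of $P_R$ either lies in the boundary of $\Delta(A)$ or equals $P_R\cap\{\ell_R=\ell_{R'}\}=P_R\cap P_{R'}$ for an essential $R'$, which is then adjacent to $R$. □
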